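# Minimax Risk of Estimating Missing Mass When Few Symbols Are Tagged

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose we are told whether each of $n$ independent draws from a discrete distribution is new, but can identify a recurring symbol only if it belongs to a randomly tagged fraction $q$ of the symbols. How well can the missing mass be estimated? Good-Turing, applied to the tagged symbols, has worst-case mean squared error (MSE) of order $1/(qn)$. We show that the true cost is only polylogarithmic in $1/q$, and find the sharp constant whenever $q\to0$:**

1) **For $q\ge n^{-\pi/(\pi+2)}$, the minimax MSE is $(1+o(1))\frac{\ln^2(1/q)}{4\pi^2n}$.**
2) **There is a phase transition at the exponent $\pi/(\pi+2)$. Beyond it the minimax MSE follows a different explicit curve, which reaches $\frac{\ln^2n}{8\pi^2n}$ at $q=1/n$ and stays there down to $q=0$.**

## I. Introduction

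To predict whether the next draw will be new, do we need to know *which* symbols were repeated? Acharya, Bao, Kang and Sun [1] analyze two estimators that answer this differently. Their minimax estimator for uniform distributions uses only the number of distinct symbols. The Good-Turing estimator [2] works for all distributions, but must attribute each repetition to its symbol. We ask what happens for general distributions when only a small fraction of the symbols is followed in this way.

### A. Problem Set Up

Let $X_1^n$ be independent draws from an unknown distribution $p$ over $\mathbb N$. The missing mass after $t$ draws is
$$Z_t\stackrel{\rm def}{=}\sum_ip_i\,\mathbb I\{i\text{ is not in }X_1^t\},$$
and the target is $M_0\stackrel{\rm def}{=}Z_n$. Let $B_t$ be the indicator that $X_t$ is not in $X_1^{t-1}$.

Each symbol is *tagged* with probability $q$, independently of everything else. Tagged symbols receive serial numbers in order of first appearance. The *record* $Y_t$ consists of $B_t$ and, if $X_t$ is tagged, its serial number. An estimator $M$ maps $Y_1^n$ to $[0,1]$. It may be randomized and may depend on $n$ and $q$. We study
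$$R_q^*\stackrel{\rm def}{=}\inf_M\sup_p\ \mathbb E\left[(M(Y_1^n)-M_0)^2\right].$$
Let $R^*$ be the minimax MSE when $X_1^n$ itself is observed. Since tags can be simulated, $R_q^*\ge R^*$.

## II. Known Results and Our Contributions

Rajaraman, Thangaraj and Suresh [3] showed that $R^*=\Theta(1/n)$. In [1], the worst-case MSE of Good-Turing is shown to be asymptotic to $0.608\ldots/n$, and the minimax MSE over uniform distributions to $0.570\ldots/n$. The latter is attained by a function of $\sum_tB_t$, so uniform distributions need no tags. Yi and You [4] recently proved that $nR^*\to0.608\ldots$. They also showed that the number of distinct symbols alone gives risk of order $n^{-1}+\varepsilon^4$ when probabilities may deviate from uniform by a relative amount $\varepsilon\to0$.

The expected missing mass is a completely monotone function of time. Sofer and Miller [5] used this property to estimate the current discovery rate from discovery times. The closest analytic result is due to Brown and Grabovsky [6, Theorem 4.1]. They consider functions in the unit ball of the Hardy space of the right half-plane whose $L^2(0,1)$ norm is at most $\epsilon$. The largest possible value at $1$ is asymptotic to $\frac{\sqrt2}{\pi}\epsilon|\ln\epsilon|$. Taking $\epsilon=1/(2\sqrt n)$ and squaring predicts our constant at $q=0$. Their problem is deterministic and has no counterpart of the tags. Polyanskiy and Wu [7] use complex-analytic extremal problems to obtain minimax rates for species problems with full counts. We know of no earlier study of $R_q^*$ for $0<q<1$.

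### A. Why tag only a few symbols?

Detecting novelty is often cheaper than keeping identities. A captured animal can be given a dab of paint or a numbered ring. A software fault can simply be fixed, or be fitted with a counter as in recapture debugging [8]. Streaming algorithms keep counts for a random subset of symbols [9]. Using that subset alone multiplies the MSE by order $1/q$. We show that the bits $B_t$ recover nearly all of this loss.

### B. Results

For $\beta\in[0,1]$ define
$$\Gamma(\beta)=\min_{0\le\theta\le\pi/2}\Gamma_\theta(\beta),\qquad \Gamma_\theta(\beta)=\frac{\pi\,(\beta+(1-\beta)\cos\theta)^2}{\pi-\theta+\sin\theta\cos\theta}.$$

**Theorem 1.** *Let $q=q_n\to0$, with $q=0$ allowed, and let $\beta_n=\min\{1,\ln(1/q)/\ln n\}$. Then*
$$R_q^*=(1+o(1))\,\Gamma(\beta_n)\,\frac{\ln^2n}{8\pi^2n}.$$

The derivative of $\Gamma_\theta(\beta)$ in $\theta$ has the sign of $\beta\sin\theta-(1-\beta)(\pi-\theta)$, which increases in $\theta$. Put $\beta_c=\pi/(\pi+2)=0.611\ldots$. For $\beta\le\beta_c$, the minimizer $\theta(\beta)$ is $\pi/2$ and $\Gamma(\beta)=2\beta^2$. Hence
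$$R_q^*=(1+o(1))\frac{\ln^2(1/q)}{4\pi^2n}\qquad\text{if }q\to0\text{ and }q\ge n^{-\beta_c}.$$
For $\beta>\beta_c$, the minimizer solves
$$\beta\sin\theta=(1-\beta)(\pi-\theta),\tag{1}$$
and
$$\Gamma(\beta)=\frac{\pi(\pi-\theta+\sin\theta\cos\theta)}{(\pi-\theta+\sin\theta)^2}<2\beta^2.$$
Also $\Gamma(\beta)<\Gamma(1)=1$ for $\beta<1$, so even $q=n^{-0.99}$ improves the leading constant over $q=0$.

**Theorem 2.** *Uniformly in $q\in[0,1]$, as $n\to\infty$,*
$$R_q^*=\Theta\left(\frac{1+\ln^2\min\{1/q,\,n\}}{n}\right).$$

Thus the rate $1/n$ is attainable exactly when $q$ is bounded away from zero. We do not determine the constant for fixed $q\in(0,1)$.

Section III constructs the estimator. Section IV analyzes the tagged counts and deduces Theorem 2 from Theorem 1. Sections V and VI prove the two halves of Theorem 1.

## III. Preliminaries and the Estimators

Write $\|\cdot\|$ for the $L^2$ norm of a random variable. Let
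$$f(s)=\sum_{i:\,p_i<1}p_i(1-p_i)^{ns}.$$
This function is analytic on $\operatorname{Re}s>0$, and is continuous and bounded by $1$ on $\operatorname{Re}s\ge0$. For $t\ge1$ we have $f(t/n)=\mathbb EZ_t$.

**Lemma 1.** *$\|M_0-f(1)\|\le n^{-1/2}$, and $\|Z_{\lceil ns\rceil-1}-f(s)\|\le2(ns)^{-1/2}$ for $0<s\le1$.*

*Proof.* The events that two different symbols are unseen are negatively correlated. Hence $\operatorname{Var}Z_{t-1}\le\sum_ip_i^2(1-p_i)^{t-1}\le1/t$. The same sum equals $\mathbb EZ_{t-1}-\mathbb EZ_t$, and $f(s)$ lies between these two means when $t=\lceil ns\rceil$. □

Let $S$ be the set of tagged symbols, and $N_i$ the number of appearances of $i$.

**Definition 1.** For $q>0$, the tagged Good-Turing estimator of $f(s)$ is
$$T(s)=\frac1{qn}\sum_{i\in S:\,N_i\ge1}N_i(1-s)^{N_i-1}.$$

This is a rescaled derivative of the Good-Toulmin series [10]. Its value $T(1)$ is the number of tagged singletons divided by $qn$.

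We now have three kinds of information. The bits measure $f$ on $(0,1]$ with noise $n^{-1/2}$. The tags measure it on the disk $|s-1|<1$ with noise $(qn)^{-1/2}$. Finally, $|f|\le1$ on the half-plane, a constraint that matters only for $\beta>\beta_c$. We combine the three by a Cauchy integral with an exponentially decaying weight, following Carleman's method [11].

### A. A change of variables

Fix $\theta\in[0,\pi/2]$ and $0<a\le b$. For $\operatorname{Re}z>0$, using principal branches, set $\zeta=(1+z^2)^{-1/2}$ and
$$W(\zeta)=\Big(1-\frac\theta\pi\Big)\zeta+\frac1\pi\arctan(\zeta\tan\theta),$$
$$U(z)=\frac2\pi\big[a\arctan z+(b-a)\arctan(z\cos\theta)\big].$$
For $\theta=\pi/2$, read $W(\zeta)=(1+\zeta)/2$. The map $z\mapsto\zeta$ is a bijection onto the right half-plane minus $[1,\infty)$. We have $\operatorname{Re}W>0$, $0<\operatorname{Re}U<b$, $W(1)=1$, and
$$W'(\zeta)=\frac1\pi\left[\pi-\theta+\frac{\sin\theta\cos\theta}{\cos^2\theta+\zeta^2\sin^2\theta}\right].\tag{2}$$
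Put $D=W'(1)$, so that $\Gamma_\theta(\beta)=(\beta+(1-\beta)\cos\theta)^2/D$.

The boundary value of $\operatorname{Re}\arctan$ at $iy$ is $0$ for $|y|<1$ and $\pi/2$ for $|y|>1$. So at $z=iy$:

| Range | $W(\zeta)$ | $\operatorname{Re}U$ |
|---|---|---|
| inner: $\lvert y\rvert<1$ | lies in $[1,\infty)$ | $0$ |
| middle: $1<\lvert y\rvert<\sec\theta$ | has real part $1/2$ | $a$ |
| outer: $\lvert y\rvert>\sec\theta$ | has real part $0$ | $b$ |

The middle range is empty if $\theta=0$, and the outer range is empty if $\theta=\pi/2$.

We use standard facts about Bessel functions [12, Ch. 10]. On $\operatorname{Re}U\ge0$, we have $K_1(U)=1/U+o(1)$ as $U\to0$, and
$$|K_1(U)|\le C|U|^{-1/2}e^{-\operatorname{Re}U}\qquad(|U|\ge1).\tag{3}$$
For $V>0$,
$$K_1(iV)+K_1(-iV)=-\pi J_1(V),\quad |J_1(V)|\le CV^{-1/2},\quad \int_0^\infty\frac{J_1(V)^2}{V}\,dV=\frac12.\tag{4}$$

### B. The estimator

It suffices to prove Theorem 1 along subsequences on which $\beta_n$ has a limit $\beta$. Take
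$$\theta=\theta(\beta),\qquad b=\tfrac12\ln n,\qquad a=\beta_nb.$$
Then $a\to\infty$. If $\theta<\pi/2$, then $\beta>1/2$, so $b\le2a$ for large $n$. Fix $\rho\in(0,1)$; when $\theta=0$ we also allow $\rho=1$. Throughout, constants may depend on fixed parameters such as $\beta$ and $\rho$, but not on $n$, $q$ or $p$. Define
$$s(z)=\frac1{1-\rho+\rho W(\zeta)},\qquad \omega(s)=\Big(\frac{2s}{1+s}\Big)^6.$$
As $y$ goes from $0$ to $1$, $s(iy)$ decreases from $1$ to $0$, and $U(iy)=iV$ with $V$ increasing from $0$ to $\infty$. Regard $V$ as a function of $s\in(0,1)$, and put
$$k(s)=\omega(s)J_1(V)\left|\frac{dV}{ds}\right|,\qquad h(y)=-\frac1\pi\,\omega(s(iy))\,K_1(U(iy))\,U'(iy).$$

**Definition 2.** $M^{\tt tag}$ is the following quantity, clipped to $[0,1]$:
$$\int_0^1k(s)B_{\lceil ns\rceil}\,ds+\operatorname{Re}\int_{1<|y|<\sec\theta}h(y)\,T(s(iy))\,dy.$$

For $q=0$ and $\rho=1$, the second term is absent and $V=\frac{\ln n}{\pi}\operatorname{arcosh}(1/s)$.

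**Lemma 2.** *We have*
$$\int_{|y|>1}\min\{1,|s(iy)|^2\}\,|U'(iy)|\,dy\le Ca,\tag{5}$$
$$f(1)=\int_0^1k(s)f(s)\,ds+\int_{|y|>1}h(y)f(s(iy))\,dy.\tag{6}$$

*Proof.* The rational function $U'$ is $O(a|z|^{-2})$ at infinity. Its poles are simple, have residues $O(a)$, and lie among $\pm i$ and $\pm i\sec\theta$. At a small distance $r$ from any of these points, $|W|\ge C^{-1}\ln(1/r)$, so $|s|\le C/\ln(1/r)$. Since $1/(r\ln^2r)$ is integrable at $0$, (5) follows.

Let $H(z)=\omega(s(z))f(s(z))$. It is bounded and analytic on the right half-plane, and $H(iy)=H(-iy)$ for $|y|<1$. Integrate $HK_1(U)U'$ up the imaginary axis, indenting to the right at $0$ and at the points above, and close the contour with a large semicircle.

The large semicircle contributes nothing in the limit. Neither do the indentations away from $0$, because $H\to0$ there and (3) applies. The indentation at $0$ contributes $i\pi H(0)=i\pi f(1)$. By (4), the inner range contributes $-i\pi\int_0^1kf$. The rest of the axis contributes $-i\pi\int_{|y|>1}hf$. These sum to zero, which is (6). □

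## IV. Performance of Tagged Good-Turing

**Lemma 3.** *If $n\ge2$, $q>0$ and $|1-s|=1-\varepsilon<1$, then $\|T(s)-f(s)\|\le C\varepsilon^{-2}(qn)^{-1/2}$, with $C$ absolute.*

*Proof.* Each summand $N_i(1-s)^{N_i-1}$ has modulus at most $1/\varepsilon$, and there are at most $n$ of them. Given $X_1^n$, the variance of $T(s)$ is therefore at most $1/(qn\varepsilon^2)$.

Changing one draw changes $\mathbb E[T(s)\mid X_1^n]$ by at most $4/(n\varepsilon)$. By the Efron-Stein inequality, this conditional mean has variance at most $8/(n\varepsilon^2)$.

Finally, $\mathbb ET(s)=\sum_ip_i(1-p_is)^{n-1}$. For $x\in[0,1]$, the numbers $1-xs$ and $(1-x)^s$ have modulus at most $e^{-x\varepsilon}$ and differ by at most $Cx^2$. Hence
$$|(1-xs)^{n-1}-(1-x)^{ns}|\le(2x+Cnx^2)e^{-(n-1)x\varepsilon}\le\frac{C}{n\varepsilon^2},$$
which bounds the bias. □

*Proof of Theorem 2.* Theorem 1 holds for every sequence $q_n\to0$, and $\Gamma(\beta)=\Theta(\beta^2)$. So for some $q_0>0$, the claim holds uniformly over $q\le q_0$ and large $n$. For $q>q_0$, Lemmas 1 and 3 show that $T(1)$ has MSE $O(1/n)$, while $R_q^*\ge R^*=\Omega(1/n)$ by [3]. □

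## V. Upper Bound on $R_q^*$

**Lemma 4.** *The kernel $k$ satisfies*
$$\int_0^1k(s)^2ds=(1+o(1))\frac{\Gamma(\beta_n)\ln^2n}{2\pi^2\rho},\qquad\int_0^1|k(s)|s^{-1/2}ds=O(\sqrt a).$$

*Proof.* Write $y=\tanh x$, so that $\zeta=\cosh x$. Then
$$\frac{dV}{dx}=\frac2\pi\left[a+\frac{(b-a)\cos\theta\,\operatorname{sech}^2x}{1-\cos^2\theta\tanh^2x}\right]\in\left[\frac{2a}\pi,\frac{4a}\pi\right].$$
Also $s=\Theta(e^{-x})$, and
$$|ds/dx|=\rho s^2W'(\cosh x)\sinh x=\Theta(e^{-x}\tanh x).$$
Changing variables,
$$\int_0^1k^2\,ds=\int_0^\infty\frac{J_1(V)^2}{V}\cdot\omega(s)^2\,V\left|\frac{dV}{ds}\right|\,dV.$$
The second factor is at most $Ca^2xe^{-11x}/\tanh x\le Ca^2$. For fixed $V$ we have $x\to0$ as $n\to\infty$, and this factor is asymptotic to
$$\frac{4(a+(b-a)\cos\theta)^2}{\pi^2\rho D}=\frac{\Gamma_\theta(\beta_n)\ln^2n}{\pi^2\rho}=\Theta(a^2).$$
Moreover $\Gamma_\theta(\beta_n)/\Gamma(\beta_n)\to1$. This holds by continuity if $\beta>0$, and the ratio eventually equals $1$ if $\beta=0$. Dominated convergence and (4) give the first claim.

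By (4), the second integral is at most $C\int_0^\infty e^{-x}(ax)^{-1/2}a\,dx=O(\sqrt a)$. □

Clipping cannot increase the error. By (6), the unclipped estimator minus $M_0$ is the sum of the following five terms.

1) **Noise in the bits:** $\int_0^1k(s)(B_{\lceil ns\rceil}-Z_{\lceil ns\rceil-1})\,ds$. The variables $B_t-Z_{t-1}$ are martingale differences with variance at most $1/4$. By Cauchy-Schwarz on each interval of length $1/n$, this term has second moment at most $\frac1{4n}\int_0^1k^2$.

2) **Fluctuation of the missing mass:** $\int_0^1k(s)(Z_{\lceil ns\rceil-1}-f(s))\,ds$. Its norm is $O(\sqrt{a/n})$ by Lemmas 1 and 4.

3) **Noise in the tags:** the real part of $\int h\,(T-f)\,dy$ over the middle range. This term is present only if $\beta<1$, and then $e^{-a}=\sqrt q$ for large $n$. On this range $\operatorname{Re}(1/s)=1-\rho/2$, so $|1-s|^2=1-(1-\rho)|s|^2$ and $|s|\le2$. Lemma 3 gives $\|T(s)-f(s)\|\le C|s|^{-4}(qn)^{-1/2}$. Since $|\omega(s)|\le64|s|^6$, (3) and (5) bound the norm by
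$$Ca^{-1/2}e^{-a}\cdot a\cdot(qn)^{-1/2}=C\sqrt{a/n}.$$

4) **Bias:** the real part of $-\int hf\,dy$ over the outer range. By (3) and (5), it is $O(\sqrt a\,e^{-b})=O(\sqrt{a/n})$.

5) **The target:** $f(1)-M_0$, which has norm at most $n^{-1/2}$.

The bound on the second moment of the first term has order $a^2/n$, so it dominates. By Lemma 4,
$$\sup_p\mathbb E\left[(M^{\tt tag}-M_0)^2\right]\le(1+o(1))\frac{\Gamma(\beta_n)\ln^2n}{8\pi^2\rho\,n}.$$
Letting $\rho\uparrow1$ proves the upper bound in Theorem 1.

## VI. Lower Bound on $R_q^*$

We construct a perturbation of $f$ that is sharply peaked at $s=1$ and that the tags cannot detect. We then turn it into a prior over distributions.

### A. The perturbation

In this subsection $\beta\in(0,1]$ is arbitrary, $\theta=\theta(\beta)$, and $c=\sqrt{8\Gamma(\beta)}/\pi$.

**Lemma 5.** *There is a subharmonic function $v:\{\operatorname{Re}w>0\}\to[0,1]$, symmetric under conjugation and Hölder continuous of order $1/2$, such that*

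* *$v=0$ on $[1,\infty)$;*
* *$v\le\beta$ on $\operatorname{Re}w\ge1/2$;*
* *$v(w)=(c+O(|1-w|))\operatorname{Re}\sqrt{1-w}$ as $w\to1$.*

*Proof.* Use the maps of Section III-A with $a=\beta$ and $b=1$. We first find the image of $\operatorname{Re}\zeta>0$ under $W$. It is the right half-plane if $\theta=0$, and $\operatorname{Re}w>1/2$ if $\theta=\pi/2$.

For $0<\theta<\pi/2$, follow the boundary $\zeta=iy$. On $|y|<\cot\theta$, $W$ traces the imaginary axis once. On $y>\cot\theta$, we have $\operatorname{Re}W=1/2$ and $\operatorname{Im}W>0$, and by (2), $W'(iy)$ changes sign once, from negative to positive. So $W$ descends the left side of a vertical ray and climbs its right side. By the argument principle, $W$ maps conformally onto the right half-plane minus two rays $\{1/2+it:|t|\ge t_0\}$, where $t_0>0$.

Define $v=\operatorname{Re}U$ at $w=W(\zeta)$. By the table, $v$ extends continuously, with value $0$ on $[1,\infty)$ and $\beta$ on the rays. If $\theta=\pi/2$, also set $v=1-2(1-\beta)\operatorname{Re}w$ for $\operatorname{Re}w\le1/2$. Then $v$ is symmetric and $0\le v\le1$. Differentiation gives
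$$\frac{dU}{d\zeta}=-\frac{2}{\pi\sqrt{1-\zeta^2}}\left[\beta+\frac{(1-\beta)\cos\theta}{\cos^2\theta+\zeta^2\sin^2\theta}\right].$$
Either $\cos\theta=0$ or (1) holds. In both cases, comparison with (2) yields
$$\frac{dU}{dw}=-\frac{2\beta}{(\pi-\theta)\sqrt{1-\zeta^2}}.\tag{7}$$
Hence $|\nabla v|\le C(1+|w-1|^{-1/2})$, which gives the Hölder continuity.

*Subharmonicity.* On $[1,\infty)$ the submean inequality holds because $v\ge0$. It remains to check that $\partial v/\partial\operatorname{Re}w$ does not jump downward across $\operatorname{Re}w=1/2$.

If $0<\theta<\pi/2$, the left and right sides of a point on the upper ray have preimages $iy_1$ and $iy_2$ with $0<y_1<y_2$. By (7), the jump is a positive multiple of $(1+y_1^2)^{-1/2}-(1+y_2^2)^{-1/2}>0$. The tips contribute nothing to the Laplacian, since the gradient is bounded there.

If $\theta=\pi/2$, the jump is at least $2(1-\beta)-4\beta/\pi$. This is nonnegative exactly when $\beta\le\beta_c$.

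*The bound $v\le\beta$.* This is immediate for $\theta\in\{0,\pi/2\}$. Otherwise, (7) shows that $v$ decreases in $\operatorname{Re}w$, and increases in $\operatorname{Im}w$ in the upper half-plane. So $v\le\beta$ on the segment between the tips, and then on all of $\operatorname{Re}w\ge1/2$.

*Behavior at $1$.* Near $z=0$, $U$ is an odd power series in $z$ and $1-w=Dz^2/2+\cdots$ is an even one, both with real coefficients. So $U$ is a real odd power series in $x=\sqrt{1-w}$, with first coefficient $\frac2\pi(\beta+(1-\beta)\cos\theta)\sqrt{2/D}=c$. Now use $|\operatorname{Re}x^{2j+1}|\le(2j+1)|x|^{2j}\operatorname{Re}x$. □

We pass from $v$ to an analytic function by the standard method of cutting off and correcting. It rests on Hörmander's theorem [13, Theorem 4.4.2]: if $\varphi$ is subharmonic on a plane domain and $\int|F|^2e^{-\varphi}<\infty$, then $\bar\partial\psi=F$ has a solution with
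$$\int|\psi|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int|F|^2e^{-\varphi}.\tag{8}$$

**Lemma 6.** *Fix $\eta\in(0,1/4)$ and let $\kappa=(1+\eta)(1+2\eta)/(1-\eta)^2$. For every large $L$ there is a real function $\nu$ on $(0,\infty)$, with Laplace transform $g(s)=\int e^{-\lambda s}\nu(\lambda)\,d\lambda$, such that:*

(a) *$\int\nu=0$ and $|\nu(\lambda)|\le CLe^L(1+\lambda)^{-3}$.*

(b) *For $j\ge1$, the numbers $\nu_j=\int e^{-\lambda}\frac{\lambda^{j-1}}{(j-1)!}\nu(\lambda)\,d\lambda$ satisfy $|\nu_j|\le CLe^{\beta L}j^{-3}$.*

(c) *If $L\to\infty$ and $L^2/n\to0$, then $g(1)/L\to1$ and $\limsup\frac1n\sum_{t=1}^ng(t/n)^2\le4\kappa/c^2$.*

*Proof.* Choose a smooth radial probability density $\phi$, supported in the unit disk of $\mathbb R^2$, with $\int\phi^2\le(1+\eta)/\pi$. The function $\Psi(x)=\int\phi(y)\cos(xy_1)\,dy$ is even and entire, with $\Psi(0)=1$. Integration by parts and Plancherel's theorem give
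$$|\Psi(x)|\le C(1+|x|)^{-4}e^{|\operatorname{Im}x|},\qquad\int_0^\infty\Psi(\sqrt x)^2dx=4\pi\int\phi^2\le4(1+\eta).\tag{9}$$

Let $\gamma=(1-\eta)c$, and consider the entire function $Q(w)=\Psi(\gamma L\sqrt{w-1})$. Take a smooth cutoff $\chi$ that equals $1$ near $w=1$ and is supported in a small disk on which $v\ge\gamma\operatorname{Re}\sqrt{1-w}$. By (9),
$$|\chi Q|\le Ce^{Lv},\qquad|Q\,\bar\partial\chi|\le CL^{-4}e^{Lv}.$$
Solve $\bar\partial\psi=Q\,\bar\partial\chi$ on the right half-plane with $\varphi=2Lv$. The right side of (8) is $O(L^{-8})$.

On the disk $\mathcal D$ of radius $r=L^{-2}$ about $w$, the function $Lv$ varies by $O(1)$. The Cauchy-Pompeiu formula, averaged over radii, therefore gives
$$|\psi(w)|\le Cr^{-1}\|\psi\|_{L^2(\mathcal D)}+Cr\sup_{\mathcal D}|\bar\partial\psi|\le CL^{-2}(1+|w|^2)e^{Lv(w)}$$
for $\operatorname{Re}w\ge2L^{-2}$. On that set, the analytic function $G=\chi Q-\psi$ satisfies
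$$|G(w)|\le C(1+|w|^2)e^{Lv(w)}.\tag{10}$$
For real $w\ge1$ it satisfies
$$|G(w)-Q(w)|\le CL^{-2}(1+w^2).\tag{11}$$
Averaging $G(w)$ with $\overline{G(\bar w)}$ preserves both bounds and makes $G$ real on the real axis.

With $\sigma=1/s$, define
$$g(s)=L\sigma\Big(\frac2{1+\sigma}\Big)^8G\Big(\frac{\sigma+2\eta}{1+2\eta}\Big).$$
By (10) and Lemma 5,
$$|g(s)|\le\begin{cases}CLe^L|s|^5,&\operatorname{Re}\sigma\ge-\eta,\\ CLe^{\beta L}|s|^5,&\operatorname{Re}\sigma\ge\frac12-\eta.\end{cases}\tag{12}$$

(a) The line $\operatorname{Re}\sigma=-\eta$ is a circle $\mathcal C$ through $0$ in the $s$-plane, on which $\operatorname{Re}s=-\eta|s|^2$. The function $g$ is analytic outside $\mathcal C$, continuous up to it, and zero at infinity. By Cauchy's formula, $g$ is the Laplace transform of the real function
$$\nu(\lambda)=\frac1{2\pi i}\oint_{\mathcal C}g(s)e^{\lambda s}ds.$$
Its bound follows from (12) and $\oint_{\mathcal C}|s|^5e^{-\lambda\eta|s|^2}|ds|\le C(1+\lambda)^{-3}$. Also $\int\nu=g(0+)=0$.

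(b) Up to sign, $\nu_j$ is the coefficient of $(s-1)^{j-1}$ in $g$. Compute it by Cauchy's formula on the circle $\operatorname{Re}\sigma=\frac12-\eta$, where $|1-s|^2=1+2\eta|s|^2$. The claim follows from (12) and $\oint|s|^5(1+2\eta|s|^2)^{-j/2}|ds|\le Cj^{-3}$.

(c) By (11), uniformly for $0<s\le1$,
$$g(s)=L\sigma\Big(\frac2{1+\sigma}\Big)^8\,\Psi\left(\gamma L\sqrt{\frac{\sigma-1}{1+2\eta}}\right)+O(1/L).$$
In particular $g(1)/L\to1$. In the variable $x=L^2(1-s)$, the mean square of the main term over the points $t/n$ is a Riemann sum with mesh $L^2/n$. Its summands are dominated by $C(1+x)^{-4}$, because $\sigma-1\ge1-s$. It therefore converges to $(1+2\eta)\gamma^{-2}\int_0^\infty\Psi(\sqrt x)^2dx$, and (9) finishes the proof. □

### B. The prior

Return to a sequence with $\beta_n\to\beta$. Apply Lemma 6 with exponent $\beta'$, where
$$(\beta',L)=\begin{cases}\big(\beta,\ \tfrac12(1-\eta)\ln n\big),&\beta>0,\\ \big(\tfrac12,\ (1-\eta)\ln(1/q)\big),&\beta=0.\end{cases}$$
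In both cases $L\to\infty$, and with $c^2=8\Gamma(\beta')/\pi^2$,
$$\frac{L^2e^L}{\sqrt n}\to0,\qquad qL^3e^{2\beta'L}\to0,\qquad c^2L^2\sim(1-\eta)^2\,\frac{2\Gamma(\beta_n)\ln^2n}{\pi^2}.\tag{13}$$

Fix $A>0$, put $\delta=1/L$, and draw $u\in[-A,A]$ with density $A^{-1}\cos^2(\pi u/2A)$. Let $\mu_u$ be the measure on $(0,\infty)$ that has an atom of mass $1/2$ at $\delta$, plus the density
$$\delta(1+\lambda)^{-3}+u\nu(\lambda)/\sqrt n.$$
By Lemma 6(a) and (13), this density lies between $0$ and $2\delta(1+\lambda)^{-3}$ for large $n$. The total mass $\bar\mu=(1+\delta)/2$ does not depend on $u$, and $\int\lambda\,d\mu_u\le2\delta$. The Laplace transform of $\mu_u$ is
$$f_u(s)=f_0(s)+ug(s)/\sqrt n,$$
and it equals $1/2+O(\delta)$ on $[0,1]$.

Given $u$, draw a Poisson process $\{\lambda_i\}$ with intensity $n\mu_u(d\lambda)/\lambda$. Each point gives a *light* symbol of probability $p_i=\lambda_i/n$. One *heavy* symbol takes the remaining mass. If the light mass exceeds $3/4$, use an arbitrary fixed distribution instead.

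Below, sums over $i$ run over light symbols, and all estimates are uniform in $u$. By Campbell's formula, for any function $|F|\le1$,
$$\mathbb E\sum_ip_iF(\lambda_i)=\int F\,d\mu_u,\qquad\operatorname{Var}\sum_ip_iF(\lambda_i)\le\mathbb E\sum_ip_i^2\le\frac{2\delta}n.\tag{14}$$
The same holds for sums over tagged or untagged symbols, with the mean multiplied by $q$ or $1-q$. Let $\mathcal E$ be the event that the light mass is at most $3/4$ and the heavy symbol is untagged. Then $\Pr(\mathcal E)\to1$.

**Lemma 7.** *Given $u$, let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means*
$$r_t=\frac{(1-q)f_u(t/n)}{1-q\bar\mu}.$$
*There is a randomized map, not depending on $u$, whose output on $\xi_1^n$ is within $o(1)$ of the law of $Y_1^n$ given $u$ in total variation. Moreover, $\sqrt n\,(M_0-f_u(1))\to0$ in probability.*

*Proof.* Let $I_t=X_t$ if $X_t$ is tagged, and $I_t=*$ otherwise. Let $B_t'$ indicate that $X_t$ is a new untagged light symbol. Let $P$ be the tagged light mass, and $Z_t'$ the untagged light mass unseen after $t$ draws.

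*Step 1: the heavy symbol.* On $\mathcal E$, the record is determined by $B'$, by $I$ up to renaming of the tagged symbols, and by the first appearance of the heavy symbol. That appearance is the first $t$ with $(I_t,B_t')=(*,0)$, unless a light symbol repeats before it. Given $p$, the exception has probability at most
$$\sum_{t\ge2}(t-1)(3/4)^{t-2}\sum_ip_i^2,$$
which has mean $o(1)$. So it suffices to simulate $(I,B')$ up to renaming.

*Step 2: the untagged draws.* Condition on $(p,S)$ in $\mathcal E$. As in Lemma 1, the variance of $Z_{t-1}'$ is at most $\sum_ip_i^2$. Since $|(1-x)^{t-1}-e^{-tx}|\le2x$ on $[0,1]$, its mean is within $2\sum_ip_i^2$ of $\sum_{i\notin S}p_ie^{-tp_i}$. Averaging over $(p,S)$ and using (14),
$$\mathbb E\big[(Z_{t-1}'-(1-q)f_u(t/n))^2;\mathcal E\big]+\mathbb E(P-q\bar\mu)^2\le C\delta/n.\tag{15}$$
The same argument, applied to all light symbols after $n$ draws, proves the claim about $M_0$. Indeed, on $\mathcal E$ the heavy symbol is unseen with probability at most $(3/4)^n$.

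Given $(p,S)$, the past draws, and $I_t=*$, the bit $B_t'$ has mean $Z_{t-1}'/(1-P)$. Compare this with the process in which $B_t'$ is replaced by $\xi_t\mathbb I\{I_t=*\}$, where $\xi$ is independent of $(p,S,I)$. On $\mathcal E$ we have $1-P\ge1/4$, and $r_t\to1/2$ uniformly. By the chain rule, convexity, and the $\chi^2$ bound, the Kullback-Leibler divergence of the true conditional law from the new one is at most
$$C\sum_{t=1}^n\mathbb E\big[(Z_{t-1}'-r_t(1-P))^2\,\big|\,p,S\big].$$
By (15), its expectation on $\mathcal E$ is $O(\delta)$. By Pinsker's inequality, the replacement costs $o(1)$ in total variation.

*Step 3: the tagged draws.* It remains to show that the law of $I$, up to renaming, depends on $u$ only by $o(1)$. Assume $q>0$, as otherwise there is nothing to prove. Given the tagged counts, $I$ is a uniformly random arrangement. So it suffices to consider the tagged profile, that is, the number of tagged symbols seen $j$ times for each $j\ge1$.

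On $\mathcal E$, the number of tagged draws is $\mathrm{Bin}(n,P)$. This law is within $P$ of $\mathrm{Poi}(nP)$ in total variation [14], and $\mathbb EP\le q\to0$. At a cost of $o(1)$, we may therefore take the tagged light counts to be independent $\mathrm{Poi}(\lambda_i)$ and drop the restriction to $\mathcal E$. By the marking theorem, the profile then has independent Poisson entries with means
$$\Lambda_j(u)=\frac{qn}j\int e^{-\lambda}\frac{\lambda^{j-1}}{(j-1)!}\,d\mu_u=\Lambda_j(0)+\frac{q\sqrt n\,u\nu_j}{j}.$$
Jensen's inequality for the Gamma distribution gives $\Lambda_j(0)\ge qn\delta/(j(1+j)^3)$. By Lemma 6(b) and (13), the divergence from the profile at $u=0$ is at most
$$\sum_{j\ge1}\frac{(\Lambda_j(u)-\Lambda_j(0))^2}{\Lambda_j(0)}\le\frac{Cq}\delta\sum_{j\ge1}j^2\nu_j^2\le CqL^3e^{2\beta'L}\to0.$$
So the required map can generate $I$ from its law at $u=0$ and fill in the bits from $\xi$. □

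### C. Completing the proof

The Fisher information of $\xi_1^n$ about $u$ is
$$\sum_{t=1}^n\frac{(\partial r_t/\partial u)^2}{r_t(1-r_t)}=\frac{4+o(1)}n\sum_{t=1}^ng(t/n)^2\le\frac{16\kappa}{c^2}+o(1).$$
The prior on $u$ has information $\pi^2/A^2$. By the van Trees inequality [15], the Bayes MSE of any estimator of $u$ from $\xi_1^n$ is at least the reciprocal of the sum of these two bounds.

Given any missing mass estimator $M$, let $\hat u$ be $\sqrt n\,(M-f_0(1))/g(1)$, clipped to $[-A,A]$. Its squared error is bounded by $4A^2$, so Lemma 7 transfers the van Trees bound to the record:
$$\mathbb E(\hat u-u)^2\ge\left(\frac{16\kappa}{c^2}+\frac{\pi^2}{A^2}\right)^{-1}-o(1).$$
On the other hand,
$$|\hat u-u|\le\frac{\sqrt n}{g(1)}|M-M_0|+\min\left\{2A,\ \frac{\sqrt n}{g(1)}|M_0-f_u(1)|\right\},$$
and the last term tends to zero in $L^2$ by Lemma 7. The worst-case risk is at least the Bayes risk, and $g(1)\sim L$. Hence
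$$R_q^*\ge(1-o(1))\,\frac{L^2}n\left(\frac{16\kappa}{c^2}+\frac{\pi^2}{A^2}\right)^{-1}.$$
Let $A\to\infty$, use (13), and then let $\eta\to0$. This gives
$$R_q^*\ge(1-o(1))\,\Gamma(\beta_n)\frac{\ln^2n}{8\pi^2n},$$
and Theorem 1 is proved. □
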